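\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{\bfseries Learning Latent Trees with Singular Transitions:
Polynomial-Time Density Estimation under Unknown Structure and Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a latent tree model in total variation when its topology is unknown and its transition matrices may be singular. Polynomial-time algorithms are known for two states and for nonsingular transitions, while the unrestricted problem with four states is at least as hard as learning parity with noise. We show that, for any fixed number of states, it is enough for each hidden node to have one leaf attached by a well-conditioned edge. All other edges may be arbitrary. This follows from a general result: every discrete graphical model of bounded treewidth, observed through unknown invertible channels acting independently on its coordinates, is learnable in polynomial time. The graph is unknown, and we assume nothing about degrees, ranks, edge strengths or minimum probabilities. The algorithm simulates conditioning on hidden separators by signed importance weights. A decoupling inequality for the Hellinger distance lets it recombine local hypotheses at a constant-factor loss per level of recursion. We also answer a question of Mossel and Roch in the negative. If noisy parity is hard, four-state phylogenies with all determinants at least $\beta(n)$ are not learnable in polynomial time when $\beta(n)\to0$, even at a logarithmic rate.

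\medskip\noindent\textbf{Keywords:} Learning theory, latent tree model, graphical model, treewidth, importance weighting, hypothesis selection
\end{abstract}

\section{Introduction}\label{sec:intro}

The standard theory of learning graphical models supposes that every variable is recorded exactly. A tree-structured distribution can then be learned in polynomial time, whatever its edges are, by computing a maximum spanning tree \citep{CL68,BGPV21}. Often, however, the variables that form the tree are hidden, and the data consist of noisy measurements of them. Noise destroys conditional independence. The measurements need not be Markov with respect to any sparse graph, and a tree fitted to them can stay far from their law however large the sample is.

Latent tree models describe this situation. A Markov process runs along a tree, and only the leaves are observed. Hidden Markov models and the general Markov model of phylogenetics are the main examples. Different trees and parameters can produce the same observations, so a natural goal is that of \citet{KMRRSS94}: to output, in polynomial time, a distribution close to the observed one.

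Two classical results achieve this when the tree is unknown. \citet{CGG01} learn every latent tree with \emph{two states}. \citet{MR06} allow any fixed number of states but require the model to be \emph{nonsingular}, meaning that every transition matrix has determinant bounded away from zero and one in absolute value. They also show that singular four-state models encode noisy parities. Some condition is therefore necessary. Nonsingularity of every edge is a demanding one, since it fails as soon as two states of a node have the same effect on one of its neighbours.

The ground between these positive and negative results has remained largely open. In one direction, \citet{MR06} ask whether their constant lower bound on the determinants can be relaxed to an inverse polynomial, or at least to an inverse polylogarithm. In another, one may leave the hidden transitions unrestricted and ask only that the measurements be informative. For a chain whose order is known, \citet{GMR23} obtain a quasi-polynomial algorithm under such a condition. For an unknown tree with three or more states, we know of no earlier subexponential algorithm. We resolve both directions for a fixed number of states.

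\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item \textbf{Polynomial-time learning under unknown structure and unknown noise.}
We learn every graphical model of bounded treewidth over a fixed alphabet from measurements taken through unknown invertible channels. The running time is polynomial in the dimension, the inverse accuracy and the condition number of the channels. In the sample size, the exponents of the dimension and the accuracy are absolute constants.

\item \textbf{Latent trees with singular transitions.}
In particular, a latent tree of unknown topology is learnable when each hidden node has one well-conditioned pendant edge. The other edges may be singular, deterministic, or arbitrarily close to either.

\item \textbf{A decoupling inequality for hypothesis selection.}
Given a hypothesis close to an unknown product distribution, we construct hypotheses for the factors whose squared Hellinger errors \emph{sum} to a constant multiple of the original error. Taking marginals can lose a factor equal to the number of factors. This inequality is what makes our recursion polynomial.

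\item \textbf{A negative answer to the determinant question.}
Assuming that noisy parity is hard, the constant lower bound on the determinants in the theorem of Mossel and Roch cannot be replaced by one that tends to zero.
\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:main} defines the model, describes the algorithm and states the results. Section~\ref{sec:related} compares them with earlier work and lists their limitations. All proofs are in Section~\ref{sec:proofs}.

\section{Problem Setting and Main Results}\label{sec:main}

Let $n,k\ge2$ and $V=[n]$. A hidden vector $Z\in[k]^V$ has a law of the form
\begin{equation}\label{eq:factor}
\Pr(Z=z)=\prod_{U\in\mathcal T}f_U(z_U),\qquad f_U\ge0,
\end{equation}
where $\mathcal T$ is a tree decomposition with bags of size at most $w$. This means that the bags $U\subseteq V$ are the nodes of a tree, and the bags containing any given vertex form a nonempty subtree. Tree-structured distributions are the case $w=2$. Let $G$ be the graph in which two vertices are adjacent if they share a bag. For $R\subseteq V$, let $\partial R$ be the set of vertices outside $R$ with a neighbour in $R$.

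The observation is $X\in[k]^V$. Given $Z$, its coordinates are independent, and
\[
\Pr(X_v=a\mid Z)=O_v(a,Z_v)
\]
for column-stochastic matrices $O_v$. The learner receives independent samples from the law $P$ of $X$. It knows neither $\mathcal T$, nor the factors $f_U$, nor the channels $O_v$.

We write $p_U$ for the marginal of a law $p$ on the coordinates in $U$, and
\[
\hel(p,q)=1-\sum_x\sqrt{p(x)q(x)}=\tfrac12\|\sqrt p-\sqrt q\|_2^2
\]
for the squared Hellinger distance. We use the following standard facts: $\sqrt{\hel}$ is a metric, $\hel$ does not increase under marginalization, $\hel$ is subadditive over products, and
\begin{equation}\label{eq:tv}
\hel(p,q)\le\tfrac12\|p-q\|_1\le\sqrt{2\hel(p,q)}.
\end{equation}

\subsection{Our Estimation Method}\label{sec:method}

Suppose that for each $v$ the linear equations
\begin{equation}\label{eq:inverse}
\E[W_v(s,X_v)\mid Z_v]=\ind\{Z_v=s\}\quad\text{almost surely},\qquad s\in[k],
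\end{equation}
have a solution $W_v\in[-1/\gamma,1/\gamma]^{k\times k}$. Conditioning on $Z$ shows that, for $H\subseteq V$, $z\in[k]^H$ and any function $F$,
\begin{equation}\label{eq:key}
\E\Big[F(X_{V\setminus H})\prod_{v\in H}W_v(z_v,X_v)\Big]
=\E\big[F(X_{V\setminus H})\,\ind\{Z_H=z\}\big].
\end{equation}
A reweighted sample thus gives access to the law of the remaining observations given a hidden separator. The weights are unknown and may not be identifiable, so we try all of them on a grid. We keep one hypothesis for each guess and improve the whole table over logarithmically many rounds.

For accuracy $\eps\in(0,1)$ and failure probability $\delta\in(0,1)$, set
\begin{equation}\label{eq:parameters}
\begin{gathered}
B=(2k/\gamma)^{6w},\qquad
\theta=\frac{\eps^2}{2^{12}Bn^{14}},\qquad
\mu=\frac{\theta^2}{3B},\\
D=\lfloor\log_2n\rfloor+1,\qquad
r=\Big\lceil\log_2\frac{2Dn(2nk)^{6w}}{\delta}\Big\rceil .
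\end{gathered}
\end{equation}
Let $\mathcal N$ be a grid of rational pairs $(\widetilde O,\widetilde W)$, where $\widetilde O$ is column-stochastic with positive entries and $\widetilde W\in[-1/\gamma,1/\gamma]^{k\times k}$. We take it fine enough to approximate any pair $(O_v,W_v)$ within $\mu$, in $\ell_1$ for each column of $O_v$ and entrywise for $W_v$. A grid of size $(k/(\gamma\mu))^{O(k^2)}$ suffices.

\paragraph{Contexts.}
A \emph{context} $c$ consists of a set $H\subseteq V$ with $|H|\le6w$, a value $z\in[k]^H$, and a pair $(\widetilde O_v,\widetilde W_v)\in\mathcal N$ for each $v\in H$. Split the data into batches $0,1,\dots,D$, each of the size $m$ given in \eqref{eq:batch}. For a function $F$ with values in $[-1,1]$, define
\[
\widehat A_c^{\,d}[F]=\frac1m\sum_{x\text{ in batch }d}F(x_{V\setminus H})\prod_{v\in H}\widetilde W_v(z_v,x_v),
\qquad \widehat\pi_c=\widehat A_c^{\,0}[1].
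\]
The context is \emph{active} if $\widehat\pi_c\ge2\theta$. In that case we put $\widehat E_c^{\,d}[F]=\widehat A_c^{\,d}[F]/\widehat\pi_c$.

\paragraph{Blocks.}
For a law $p$ and disjoint sets $U_1,U_2$, let
\[
\dep_p(U_1,U_2)=\|p_{U_1\cup U_2}-p_{U_1}\otimes p_{U_2}\|_1 .
\]
For an active context, let $\widehat\dep_c$ be the same expression with each marginal probability replaced by $\widehat E_c^{\,0}$ of the corresponding indicator. Call $U\subseteq V\setminus H$ \emph{linked} if $2\le|U|\le w$ and
\[
\widehat\dep_c(U_1,U_2)>4k^w\theta
\]
for every partition of $U$ into two nonempty parts. The \emph{blocks} of $c$ are the classes of the finest partition of $V\setminus H$ that splits no linked set. Fix an order $C_1,C_2,\dots$ on them.

\paragraph{Rounds.}
For each context $c$ and each $0\le d\le D$, we build a strictly positive law $Q^{c,d}$ on $[k]^{V\setminus H}$. It is uniform if $d=0$ or if $c$ is inactive. Otherwise it is computed in three steps.
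\begin{enumerate}
\item \emph{Proposal.} Enumerate all $H_0\subseteq H$ with $|H_0|\le4w$, all nonempty $S\subseteq V\setminus H$ with $|S|\le2w$, and all choices of grid pairs on $S$. For $s\in[k]^S$, let $c(s)$ be the context on $H_0\cup S$ that agrees with $c$ on $H_0$, and has value $s$ and the chosen pairs on $S$. Let $\kappa$ be the probability vector with $\kappa(s)\propto\max\{\widehat\pi_{c(s)},\theta^2\}$, and put
\begin{equation}\label{eq:joint}
\widehat J(s,x_{V\setminus H})=\kappa(s)\prod_{v\in S}\widetilde O_v(x_v,s_v)\;
Q^{c(s),d-1}_{V\setminus(H\cup S)}(x_{V\setminus(H\c\relax\cup S)}).
\end{equation}
Let $K$ be the union of the blocks of $c$ that meet $S$, and let $\widehat J_K$ be the law of $x_K$ under $\widehat J$. For every $s^\circ\in[k]^S$, propose
\begin{equation}\label{eq:proposal}
q=\widehat J_K\otimes Q^{c(s^\circ),d-1}_{V\setminus(H\cup K)} .
\end{equation}

\item \emph{Decoupling.} For each proposal $q$, repeat the following $r$ times. Draw $y\sim q$ and, for every $j$, add the conditional law
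\begin{equation}\label{eq:decouple}
q_j^y=q\big(x_{C_j}=\cdot\mid x_{C_1}=y_{C_1},\dots,x_{C_{j-1}}=y_{C_{j-1}}\big)
\end{equation}
to a list $\mathcal L_j$, after rounding it within $\theta^2$ in $\ell_1$ as in Lemma~\ref{lem:formula}.

\item \emph{Selection.} For positive laws $a,b$, put $\psi_{a,b}=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. Choose
\begin{equation}\label{eq:select}
\widehat q_j\in\operatorname*{arg\,min}_{a\in\mathcal L_j}\ \max_{b\in\mathcal L_j}\ \widehat E_c^{\,d}[\psi_{a,b}],
\qquad Q^{c,d}=\bigotimes_j\widehat q_j .
\end{equation}
\end{enumerate}
The output is $\widehat P=Q^{\emptyset,D}$, the last hypothesis for the empty context.

\subsection{Main Results}\label{sec:results}

Apart from \eqref{eq:factor}, our only requirement is that the weights exist.

\begin{assumption}[Invertible noise]\label{asp:noise}
For a known $\gamma\in(0,1]$ and every $v\in V$, the equations \eqref{eq:inverse} have a solution with entries in $[-1/\gamma,1/\gamma]$.
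\end{assumption}

This holds if the columns of $O_v$ that belong to states of positive probability form a matrix with least singular value at least $\gamma$. One takes its pseudoinverse and pads it with zero rows. In particular, a hidden variable may have fewer states than its measurement.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:factor} and Assumption~\ref{asp:noise} hold, and put $\Xi=(k/\gamma)^w\,n/\eps$. The algorithm of Section~\ref{sec:method} uses
\[
\Xi^{O(1)}\log(2/\delta)\ \text{ samples}
\qquad\text{and}\qquad
\Xi^{O(wk^2)}\log^{O(1)}(2/\delta)\ \text{ time},
\]
where the implied constants are absolute. With probability at least $1-\delta$,
\[
\tfrac12\|\widehat P-P\|_1\le\eps .
\]
Within the same time bound, one can sample from $\widehat P$ and evaluate the probability of any assignment to any subset of the coordinates.
\end{theorem}

For fixed $k$ and $w$, the running time is polynomial in $n$, $1/\gamma$ and $1/\eps$.

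We next translate the theorem into the language of \citet{CGG01} and \citet{MR06}. A \emph{$k$-state phylogeny} is a tree with a root distribution and a $k\times k$ transition matrix on each edge, of which only the $n$ leaves are observed. Call an internal node \emph{$\gamma$-visible} if it is adjacent to a leaf whose conditional law given the node, viewed as a matrix, has least singular value at least $\gamma$.

\begin{corollary}\label{cor:tree}
Fix $k$. Phylogenies with $k$ states in which every internal node is $\gamma$-visible can be learned to total variation error $\eps$ in time polynomial in $n$, $1/\gamma$, $1/\eps$ and $\log(1/\delta)$. The topology is unknown, and the remaining transition matrices are arbitrary. For any fixed $w\ge2$, the same holds if each connected component of the internal nodes that are not $\gamma$-visible has at most $w$ neighbours.
\end{corollary}

One might hope to replace visibility by a mild lower bound on the determinant of every edge. Our second theorem excludes this under the usual assumption on noisy parities \citep{BFKL93,BKW03}.

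\begin{assumption}[Hardness of noisy parity]\label{asp:lpn}
Let $\sigma$ be uniform in $\mathbb F_2^t$. Consider independent samples $(g,\langle\sigma,g\rangle+e)$, where $g$ is uniform in $\mathbb F_2^t$ and $e\sim\mathrm{Bernoulli}(1/4)$. No randomized algorithm running in time polynomial in $t$ distinguishes them from uniform samples in $\mathbb F_2^{t+1}$ with constant advantage for all large $t$.
\end{assumption}

\begin{theorem}\label{thm:hard}
Let $\beta(n)\in(0,1/16]$ tend to zero, with $\sqrt{\beta(n)}$ a dyadic rational computable in time polynomial in $n$. Consider four-state phylogenies on binary trees with $n$ leaves, with uniform node marginals and with all determinants in $[\beta(n),1/4]$. Under Assumption~\ref{asp:lpn}, no polynomial-time algorithm outputs, with probability at least $9/10$ for each such model, a polynomial-time evaluator for a law within total variation distance $1/20$ of the leaf distribution. This holds even if the tree is given.
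\end{theorem}

\begin{remark}
The two theorems are compatible because conditioning deteriorates along paths. In the hard instances, each node of a central path is seen only through a subtree of depth $\Theta(\log n)$. Part of its state reaches the leaves of that subtree with strength $n^{-\Theta(\log(1/\beta))}$.
\end{remark}

\section{Related Work and Discussions}\label{sec:related}

We first place the results among those for latent trees and for noisy graphical models. We then identify the tools that we borrow and the questions that remain.

\subsection{Latent Trees and Hidden Markov Models}

\citet{CGG01} learn two-state phylogenies with no condition on the edges, and \citet{KDDC23} give sharper guarantees for latent Ising trees. With more states, the spectral method of \citet{MR06} and its successors \citep{HKZ12,ACHKSZ11} invert moment matrices that involve the hidden transitions. Their bounds depend on the least singular values of those matrices. Our algorithm inverts only the channels, at most $6w$ of them at a time.

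For hidden Markov models, \citet{GMR23} use filter stability to dispense with full-rank transitions, in quasi-polynomial time. Their observability condition allows several consecutive measurements to be used together, so it is weaker than Assumption~\ref{asp:noise}. Their method relies on the known order of the chain. \citet{LM25} learn every low-rank sequence model in polynomial time, but need conditional queries as well as the order. Theorem~\ref{thm:main} uses independent samples and is given no information about the graph.

\subsection{Graphical Models with and without Noise}

Without noise, the algorithm of \citet{CL68} learns arbitrary tree-structured distributions \citep{BGPV21}. \citet{NB04} and \citet{CG07} learn models of bounded treewidth under a strong connectivity condition. All of these methods condition on the variables of the model, which we cannot observe.

With noise, \citet{GKK19} learn Ising models of bounded width under independent erasures or flips, and \citet{NKS21} study hidden Ising trees behind a binary symmetric channel. When the noise is unknown and differs between nodes, even a tree need not be identifiable. \citet{KBSC22} and \citet{CGZ24} describe what can be recovered of its structure under nondegeneracy conditions on the edges. Theorem~\ref{thm:main} shows that none of these conditions is needed to learn the observed distribution.

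\subsection{Discussions on Our Results}

Several ingredients are known. Identity \eqref{eq:key} is the unbiased correction used for noisy labels \citep{NDRT13}, and solving a linear system in a fixed channel for importance weights is standard under label shift \citep{LWS18}. Tables indexed by separators go back to \citet{ACP87}. The rule that links small sets is adapted from \citet{CG07}. The statistic in \eqref{eq:select} is that of $\rho$-estimation \citep{BB18}, and our hypotheses are sum-product networks \citep{PD11}. The proof of the decoupling inequality uses a discrete-time form of the Hellinger process \citep{JS03}. Theorem~\ref{thm:hard} builds on the parity chain of \citet{MR06}.

The main new point is how local hypotheses are recombined. A recursion that enumerates a separator and its channels at each of $\log n$ levels takes quasi-polynomial time. To avoid this, we keep one hypothesis per context. The selection must then be made separately in each region cut off by the separator, since different regions need different guesses. These regions cannot be identified when some edges are weak. The data reveal only a finer partition into blocks, and the partitions for different contexts need not be nested.

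Passing from a hypothesis to its marginals on the blocks is not safe. If a product law is mixed with a small amount of an unrelated law, the same error appears in every marginal, and the total can grow by a factor $n$. Over $\log n$ levels this is again quasi-polynomial. The random conditionals in \eqref{eq:decouple} lose only a factor $5$ (Proposition~\ref{pro:decouple}).

The results have the following limitations.
\begin{itemize}
\item The learner is improper. It returns a model that supports sampling and exact inference, but not one of the original form. The algorithms of \citet{CGG01} and \citet{MR06} are proper.

\item The exponent of the running time grows with $k$, because the channels are enumerated. We do not know whether this is necessary when the graph is unknown. We have not optimized the sample size, whose dependence on the accuracy is $\eps^{-8}$ up to logarithms.

\item Corollary~\ref{cor:tree} does not cover trees with large regions of invisible nodes, so it complements the two classical theorems and does not contain them. We also leave open the complexity of unrestricted three-state phylogenies.
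\end{itemize}

\section{Proofs of Main Results}\label{sec:proofs}

We prove Theorem~\ref{thm:main} by bounding the error of one round in terms of the errors of the previous round. Theorem~\ref{thm:hard} is proved by a reduction. Three standard facts are collected in Section~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:main}}

For each $v$, fix a grid pair within $\mu$ of $(O_v,W_v)$. Let $c(H,z)$ be the context that uses these pairs, and call such contexts \emph{correct}. No guarantee is needed for the other contexts. Write $\pi_H(z)=\Pr(Z_H=z)$. When $\pi_H(z)>0$, let $p^{H,z}$ be the law of $X_{V\setminus H}$ given $Z_H=z$. Sums over $z$ omit values of probability zero. Put
\[
\eta=Bn\theta .
\]

A pair $(H,R)$ is \emph{admissible} if $|H|\le6w$, $R$ is a connected component of $G-H$, and $|\partial R|\le4w$. Note that $\partial R\subseteq H$. The quantity we control is
\begin{equation}\label{eq:err}
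\err_d(H,R)=\sum_z\pi_H(z)\,\hel\big(p^{H,z}_R,\,Q^{c(H,z),d}_R\big).
\end{equation}
It has five sources: the weighted averages, the partition into blocks, the proposal, the decoupling and the selection. We treat them in this order.

Let $M$ be a deterministic bound on the number of averages that the algorithm computes. It can be chosen independently of $m$. Set
\begin{equation}\label{eq:batch}
m=\big\lceil18\,\gamma^{-12w}\theta^{-4}\log(4M/\delta)\big\rceil ,
\end{equation}
and compute each average to within $\theta^2/3$.

\begin{proposition}\label{pro:average}
There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which every average computed for a correct context $c=c(H,z)$ satisfies
\begin{equation}\label{eq:raw}
\big|\widehat A_c^{\,d}[F]-\E[F(X_{V\setminus H})\ind\{Z_H=z\}]\big|\le\theta^2 .
\end{equation}
On $\mathcal E$, if $c$ is inactive then $\pi_H(z)\le3\theta$. If $c$ is active, then $\pi_H(z)\ge\theta$ and
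\begin{equation}\label{eq:conditional}
\big|\widehat E_c^{\,d}[F]-\E_{p^{H,z}}F\big|\le\theta .
\end{equation}
\end{proposition}

\begin{proof}
Replacing each $W_v$ by its grid approximation changes the product of weights by at most $6w\mu\gamma^{-6w}\le B\mu=\theta^2/3$. By \eqref{eq:key}, this bounds the bias. The functions averaged over batch $d$ depend only on earlier batches and on the algorithm's coins. Given these, the summands are independent and bounded by $\gamma^{-6w}$ in absolute value. By Hoeffding's inequality, a deviation above $\theta^2/3$ has probability at most $\delta/(2M)$. A union bound, together with the arithmetic error, gives \eqref{eq:raw}.

Taking $F=1$ gives both claims about $\pi_H(z)$. For an active context,
\[
\big|\widehat A_c^{\,d}[F]-\widehat\pi_c\,\E_{p^{H,z}}F\big|
\le\theta^2+|\pi_H(z)-\widehat\pi_c|\le2\theta^2 ,
\]
and we divide by $\widehat\pi_c\ge2\theta$.
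\end{proof}

The next proposition shows that the blocks refine the true regions and are nearly independent, together with their hidden variables.

\begin{proposition}\label{pro:blocks}
Assume \eqref{eq:raw} for batch $0$, and let $c=c(H,z)$ be active.
\begin{enumerate}
\item Each block of $c$ lies in a single component of $G-H$.
\item The law of $(Z_v,X_v)_{v\notin H}$ given $Z_H=z$ is within $\eta$ in $\ell_1$ of a law $\bar P$ under which the pairs $(Z_{C_j},X_{C_j})$, $j=1,2,\dots$, are independent.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $p=p^{H,z}$. By \eqref{eq:conditional}, every estimated marginal on at most $w$ coordinates has $\ell_1$ error at most $k^w\theta\le1$. A product of two such estimates has error at most $3k^w\theta$. Hence
\begin{equation}\label{eq:dep}
|\widehat\dep_c(U_1,U_2)-\dep_p(U_1,U_2)|\le4k^w\theta
\qquad\text{whenever }|U_1\cup U_2|\le w .
\end{equation}
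Suppose that $U$ meets a component $R$ of $G-H$ and is not contained in it. Then $\dep_p(U\cap R,U\setminus R)=0$ by Lemma~\ref{lem:markov}, so $U$ is not linked. This proves the first claim.

Let $\lambda$ be the law of $Z_{V\setminus H}$ given $Z_H=z$. Suppose that $|U|\le w$ and that $U$ meets two blocks. Then $U$ is not linked, and \eqref{eq:dep} gives a partition of $U$ into nonempty sets $U_1,U_2$ with $\dep_p(U_1,U_2)\le8k^w\theta$. By \eqref{eq:inverse}, the matrix $\bigotimes_{v\in U}W_v$ maps $p_U$ to $\lambda_U$, and $p_{U_1}\otimes p_{U_2}$ to $\lambda_{U_1}\otimes\lambda_{U_2}$. Its norm from $\ell_1$ to $\ell_1$ is at most $(k/\gamma)^w$. Therefore
\begin{equation}\label{eq:hiddendep}
\dep_\lambda(U_1,U_2)\le\tau:=8(k^2/\gamma)^w\theta .
\end{equation}

We claim that for each block $C$ and each nonempty $U\subseteq V\setminus H$ with $|U|\le w$, there are laws $a$ on $U\cap C$ and $b$ on $U\setminus C$ such that
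\begin{equation}\label{eq:local}
\|\lambda_U-a\otimes b\|_1\le(|U|-1)\tau .
\end{equation}
This is trivial if $U\subseteq C$ or $U\cap C=\emptyset$. Otherwise, split $U$ by \eqref{eq:hiddendep} and apply induction to both parts. The total error is at most $\tau+(|U_1|-1)\tau+(|U_2|-1)\tau=(|U|-1)\tau$.

By Lemma~\ref{lem:markov}, $\lambda$ is a Bayesian network whose parent sets $\pa(v)$ have at most $w-1$ elements. For each $v$, apply \eqref{eq:local} to $U=\{v\}\cup\pa(v)$ and the block $C$ containing $v$. Let $K_v$ be a conditional law of coordinate $v$ given the coordinates $\pa(v)\cap C$ under $a$. Since $a\otimes b=(a\otimes b)_{\pa(v)}K_v$,
\[
\|\lambda_U-\lambda_{\pa(v)}K_v\|_1
\le\|\lambda_U-a\otimes b\|_1+\|(a\otimes b)_{\pa(v)}-\lambda_{\pa(v)}\|_1
\le2w\tau .
\]
The network $\bar\lambda=\prod_vK_v$ is a product over the blocks. Replace the kernels of $\lambda$ by the $K_v$ one at a time, from the last vertex to the first. The replacement at $v$ changes the joint law by exactly the left side of the last display. Thus
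\[
\|\lambda-\bar\lambda\|_1\le2nw\tau=16w(k^2/\gamma)^wn\theta\le\eta .
\]
Define $\bar P$ by drawing the hidden variables from $\bar\lambda$ and applying the channels $O_v$.
\end{proof}

Uniform laws are products, so the first claim has a consequence that we record: for every correct context $c(H,z)$, active or not, and every $d$,
\begin{equation}\label{eq:product}
Q^{c(H,z),d}\text{ is a product over the components of }G-H .
\end{equation}

Now fix an admissible pair $(H,R)$. Let $S\subseteq R$ be given by Lemma~\ref{lem:separator}, put $H'=\partial R\cup S$, and let $\mathcal R$ be the set of components of $G[R\setminus S]$. Each $R'\in\mathcal R$ is a component of $G-H'$. The pair $(H',R')$ is admissible, and $|R'|\le|R|/2$. For $d\ge1$, define
\[
e_d(z)=\sum_{s\in[k]^S}\Pr(Z_S=s\mid Z_H=z)\sum_{R'\in\mathcal R}
\hel\big(p^{H',z'}_{R'},\,Q^{c(H',z'),d-1}_{R'}\big),
\qquad z'=(z_{\partial R},s).
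\]
The inner sum depends on $(z,s)$ only through $z'$, so
\begin{equation}\label{eq:average}
\sum_z\pi_H(z)\,e_d(z)=\sum_{R'\in\mathcal R}\err_{d-1}(H',R').
\end{equation}

\begin{proposition}\label{pro:proposal}
Assume \eqref{eq:raw} for batch $0$, and let $c=c(H,z)$ be active. Let $\bar p$ be the law of $X_{V\setminus H}$ under $\bar P$. Some proposal $q$ for $c$ in round $d$ satisfies
\[
q=q_R\otimes q_{V\setminus(H\cup R)}
\qquad\text{and}\qquad
\hel(\bar p_R,q_R)\le6e_d(z)+6\eta .
\]
\end{proposition}

\begin{proof}
Take $H_0=\partial R$, the set $S$ above, and the correct grid pairs on $S$. Then $c(s)=c(H',z')$. By Proposition~\ref{pro:blocks}, $S\subseteq K\subseteq R$. The set $R\setminus S$ is a union of components of $G-H'$, so \eqref{eq:product} gives the factorization of $q$ for every $s^\circ$.

We compare four laws of $(s,x_R)$. Let $J$ be the law of $(Z_S,X_R)$ given $Z_H=z$, and let $\bar J$ be its law under $\bar P$. Then $\|J-\bar J\|_1\le\eta$. By Lemma~\ref{lem:markov},
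\[
J(s,x_R)=\Pr(Z_S=s\mid Z_{\partial R}=z_{\partial R})\prod_{v\in S}O_v(x_v,s_v)
\prod_{R'\in\mathcal R}p^{H',z'}_{R'}(x_{R'}).
\]
Let $J'$ be obtained by replacing each $p^{H',z'}_{R'}$ with $Q^{c(s),d-1}_{R'}$. The two laws have the same marginal in $s$, so subadditivity gives $\hel(J,J')\le e_d(z)$.

Finally, restrict $\widehat J$ to $(s,x_R)$. By \eqref{eq:product}, it differs from $J'$ only in the law of $s$ and in the channels on $S$. By \eqref{eq:raw}, $\max\{\widehat\pi_{c(s)},\theta^2\}$ is within $\theta^2$ of $\pi_{H'}(z')$. Also $\sum_s\pi_{H'}(z')\ge\pi_H(z)\ge\theta$. After normalization, $\kappa$ is therefore within $2k^{2w}\theta$ in $\ell_1$ of the conditional law of $Z_S$. It follows that
\[
\|J'-\widehat J\|_1\le2k^{2w}\theta+2w\mu\le\eta .
\]
By the triangle inequality for $\sqrt{\hel}$ and by \eqref{eq:tv},
\[
\Delta:=\hel(\bar J,\widehat J)\le3\big(\eta/2+e_d(z)+\eta/2\big)=3e_d(z)+3\eta .
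\]

Marginalizing to $x_K$ gives $\hel(\bar p_K,\widehat J_K)\le\Delta$. Under $\bar J$, the variables $s$ and $x_{R\setminus K}$ are independent, because $K$ is a union of blocks containing $S$. Marginalizing to $(s,x_{R\setminus K})$ thus gives
\[
1-\Delta\le\sum_s\sqrt{\bar J(s)\kappa(s)}\,
\Big(1-\hel\big(\bar p_{R\setminus K},Q^{c(s),d-1}_{R\setminus K}\big)\Big).
\]
The coefficients $\sqrt{\bar J(s)\kappa(s)}$ sum to at most one. Hence some $s^\circ$ satisfies $\hel(\bar p_{R\setminus K},Q^{c(s^\circ),d-1}_{R\setminus K})\le\Delta$. Since $\bar p_R=\bar p_K\otimes\bar p_{R\setminus K}$, the corresponding proposal has $\hel(\bar p_R,q_R)\le2\Delta$.
\end{proof}

We come to the decoupling inequality. It holds for any number of factors.

\begin{proposition}\label{pro:decouple}
Let $p=\bigotimes_jp_j$ be a product law on a finite product space. Let $q$ be a positive law on the same space with $h:=\hel(p,q)\le1/32$. Put $q_j^y=q(x_j=\cdot\mid x_{<j}=y_{<j})$. Then
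\[
\Pr_{y\sim q}\Big(\sum_j\hel(p_j,q_j^y)\le5h\Big)\ge\frac12 .
\]
\end{proposition}

\begin{proof}
The case $h=0$ is immediate, so assume $h>0$. Let $\rho_j(y)=1-\hel(p_j,q_j^y)\in(0,1]$, which depends only on $y_{<j}$, and let $\rho=\prod_j\rho_j$. Define
\[
\nu(y)=\prod_j\frac{\sqrt{p_j(y_j)\,q_j^y(y_j)}}{\rho_j(y)}=\frac{\sqrt{p(y)q(y)}}{\rho(y)} .
\]
For fixed $y_{<j}$, the $j$th factor sums to one over $y_j$. So $\nu$ is a probability law, and
\[
\E_\nu[1-\rho]=1-\sum_y\sqrt{p(y)q(y)}=h .
\]
By Markov's inequality, the set $\mathcal B=\{1-\rho>4h\}$ has $\nu(\mathcal B)\le1/4$. Since $\nu\ge\sqrt{pq}\ge\min\{p,q\}$,
\[
q(\mathcal B)\le\nu(\mathcal B)+\tfrac12\|p-q\|_1\le\tfrac14+\sqrt{2h}\le\tfrac12 .
\]
Outside $\mathcal B$ we have $\rho\ge7/8$, and therefore
\[
\sum_j(1-\rho_j)\le-\log\rho\le\frac{1-\rho}{\rho}\le\frac{32}{7}h\le5h .\qedhere
\]
\end{proof}

The selection step needs only additive accuracy in bounded averages. This matters because our averages have signed weights. The following form of the argument of \citet{BB18} suffices.

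\begin{proposition}\label{pro:select}
Let $p$ be a law and $\mathcal L$ a finite nonempty list of positive laws. Suppose that $|T(a,b)-\E_p\psi_{a,b}|\le\xi$ for all $a,b\in\mathcal L$. Any minimizer $\widehat a$ of $\max_{b\in\mathcal L}T(a,b)$ satisfies
\[
\hel(p,\widehat a)\le20\min_{a\in\mathcal L}\hel(p,a)+8\xi .
\]
\end{proposition}

\begin{proof}
Fix $a,b$. Put $u=(\sqrt a+\sqrt b)/2$, $\alpha=\|\sqrt p-\sqrt a\|_2$ and $\alpha'=\|\sqrt p-\sqrt b\|_2$. Expand
\[
p=u^2+2u(\sqrt p-u)+(\sqrt p-u)^2
\]
and sum against $\psi_{a,b}$. The first term gives $\frac14\sum(b-a)=0$. The second gives $\langle\sqrt p-u,\sqrt b-\sqrt a\rangle=(\alpha^2-\alpha'^2)/2$. The third gives at most $(\alpha+\alpha')^2/4$, because $|\psi_{a,b}|\le1$. Using $2\alpha\alpha'\le2\alpha^2+\alpha'^2/2$, we obtain
\begin{equation}\label{eq:test}
\E_p\psi_{a,b}\le\tfrac54\alpha^2-\tfrac18\alpha'^2=\tfrac52\hel(p,a)-\tfrac14\hel(p,b).
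\end{equation}
Let $a^*$ attain $h^*=\min_a\hel(p,a)$. Since $\psi_{a,b}=-\psi_{b,a}$, two applications of \eqref{eq:test} give
\[
\tfrac14\hel(p,\widehat a)-\tfrac52h^*-\xi
\le T(\widehat a,a^*)\le\max_bT(a^*,b)\le\tfrac52h^*+\xi .
\]
Rearranging proves the claim.
\end{proof}

We can now combine the five estimates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One round.}
Fix $d\ge1$, an admissible pair $(H,R)$ and an active context $c=c(H,z)$. Put $g=6e_d(z)+6\eta$. Suppose that \eqref{eq:raw} holds for batch $0$ and that $g\le1/32$. Fix a proposal $q$ as in Proposition~\ref{pro:proposal}. It is determined before the coins of round $d$ are drawn.

The set $R$ is a union of blocks, and $q$ factorizes between $R$ and its complement. For $C_j\subseteq R$, the conditional \eqref{eq:decouple} is therefore a conditional of $q_R$ given the earlier blocks inside $R$. Apply Proposition~\ref{pro:decouple} to $\bar p_R$ and $q_R$. With conditional probability at least $1-2^{-r}$, one of the $r$ draws satisfies
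\[
\sum_{C_j\subseteq R}\hel(\bar p_{C_j},q_j^y)\le5g .
\]
There are at most $Dn(2nk)^{6w}$ tuples $(d,H,R,z)$. By the choice of $r$, with probability at least $1-\delta$ the event $\mathcal E$ holds and such a draw exists in every case just described. We work on this event.

Rounding changes $\sqrt{q_j^y}$ by at most $\theta$ in $\ell_2$. So it changes $\hel(\bar p_{C_j},q_j^y)$ by at most $\theta\le\eta$. By \eqref{eq:conditional} and Proposition~\ref{pro:blocks}, the statistics in \eqref{eq:select} are within $\theta+\eta\le2\eta$ of the corresponding expectations under $\bar p$. Apply Proposition~\ref{pro:select} to each block in $R$ and sum:
\[
\hel(\bar p_R,Q^{c,d}_R)\le\sum_{C_j\subseteq R}\hel(\bar p_{C_j},\widehat q_j)
\le20(5g+n\eta)+16n\eta=100g+36n\eta .
\]
The resulting bound on $\hel(\bar p_R,Q^{c,d}_R)$ also holds when $g>1/32$, since it then exceeds one. As $\hel(p^{H,z}_R,\bar p_R)\le\eta/2$,
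\[
\hel(p^{H,z}_R,Q^{c,d}_R)\le\eta+200g+72n\eta\le1200\,e_d(z)+1273\,n\eta .
\]
The values $z$ for which $c(H,z)$ is inactive have total probability at most $3k^{6w}\theta\le\eta$. Averaging over $z$ and using \eqref{eq:average} gives
\begin{equation}\label{eq:recursion}
\err_d(H,R)\le1200\sum_{R'\in\mathcal R}\err_{d-1}(H',R')+1300\,n\eta .
\end{equation}

\emph{All rounds.}
We claim that
\[
\err_d(H,R)\le2^{11d}\,|R|\,n\eta
\qquad\text{for every admissible }(H,R)\text{ with }|R|<2^d .
\]
For $d=1$, the set $R$ is a single vertex and $\mathcal R$ is empty, so this follows from \eqref{eq:recursion}. For $d\ge2$, each $R'$ has size less than $2^{d-1}$, and $\sum|R'|\le|R|$. The claim follows by induction, since $1200\cdot2^{11(d-1)}+1300\le2^{11d}$.

For each component $R$ of $G$, the pair $(\emptyset,R)$ is admissible and $|R|<2^D\le2n$. Both $P$ and $\widehat P$ are products over these components. Hence
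\[
\hel(P,\widehat P)\le\sum_R\err_D(\emptyset,R)\le(2n)^{11}n^2\eta=2^{11}Bn^{14}\theta=\eps^2/2 ,
\]
and \eqref{eq:tv} gives the stated accuracy.

\emph{Resources.}
We have $1/\theta,\,1/\mu=\Xi^{O(1)}$ and $|\mathcal N|=\Xi^{O(k^2)}$. The number of contexts is at most $(2nk|\mathcal N|)^{6w}=\Xi^{O(wk^2)}$. The number of proposals per context obeys a bound of the same form, and each list is at most $r$ times longer.

Consider the classes $\mathcal F_d$ of Lemma~\ref{lem:formula}. If all hypotheses of round $d-1$ lie in $\mathcal F_{d-1}$, then \eqref{eq:joint} and \eqref{eq:proposal} put every proposal in $\mathcal F_d$. Conditioning, marginalizing, rounding and taking products preserve this class. Thus $Q^{c,d}\in\mathcal F_d$ for all contexts, correct or not. Its description has at most $(D+1)nk^{2wD}=\Xi^{O(w\log k)}$ probability vectors. They are rounded in each round, so their bit lengths do not accumulate.

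Consequently $M$ is at most $\Xi^{O(wk^2)}\log^2(2/\delta)$. By \eqref{eq:batch}, and because $wk^2\le\Xi^{O(1)}$, the sample size is $(D+1)m=\Xi^{O(1)}\log(2/\delta)$. Every step takes time polynomial in these quantities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
For each visible node, choose one leaf $v$ that witnesses its visibility. Let $Z_v$ be the state of the node and $X_v$ the state of the leaf. For every other leaf $v$, let $Z_v=X_v$ be its state. The channels act independently given $Z$, and they satisfy Assumption~\ref{asp:noise}.

The law of $Z$ is obtained by deleting the chosen leaves and summing out the invisible nodes. Each component of invisible nodes leaves one factor on its at most $w$ neighbours. Each remaining edge gives a factor on its two ends. These sets, together with the singletons, form a tree decomposition when arranged along the original tree. So \eqref{eq:factor} holds, with $w=2$ if all internal nodes are visible, and Theorem~\ref{thm:main} applies.
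\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

We encode a parity on a path of well-conditioned edges, and hide its partial sums behind subtrees of logarithmic depth.

\emph{The models.}
Let $\ell\ge4$ be a power of two and $n=\ell(\ell-1)+2$. Write $\beta=\beta(n)$. Take a path $v_0,\dots,v_\ell$. For $0<i<\ell$, join $v_i$ to the root of a complete binary tree with $\ell$ leaves. Counting $v_0$ and $v_\ell$, the tree has $n$ leaves.

The states are pairs $(y,s)\in\{\pm1\}^2$, and the state of $v_0$ is uniform. For $a\in\{0,1\}^\ell$, the edge from $v_{i-1}$ to $v_i$ acts by
\[
(y,s)\mapsto(y\,u_i,\ s\,u_i^{a_i}),
\]
where the $u_i$ are independent signs of mean $1/2$. The last edge also multiplies $s$ by an independent sign of mean $1/2$. Every edge off the path keeps $y$. It keeps $s$ with probability $\sqrt\beta$, and otherwise replaces it by a fresh uniform sign.

These matrices are convolutions on the group $\{\pm1\}^2$. They preserve the uniform law, and the characters diagonalize them. A path edge has eigenvalues $1,1,\frac12,\frac12$ and determinant $1/4$, except for the last, which has determinant $1/16$. Every other edge has eigenvalues $1,1,\sqrt\beta,\sqrt\beta$ and determinant $\beta$. So the leaf distribution $P_a$ belongs to the class in the theorem.

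Let $P_a^0$ be the leaf distribution when the edges leaving the path always refresh $s$. Couple the two models by using the same random choices everywhere else. Their leaves agree unless $s$ is kept along the whole route from some $v_i$ to a leaf of its subtree. Such a route has more than $\log_2\ell\ge\frac12\log_2n$ edges. Hence
\begin{equation}\label{eq:leak}
\tfrac12\|P_a-P_a^0\|_1\le n\,\beta^{(\log_2n)/4}=n^{1-\frac14\log_2(1/\beta)}=n^{-\omega(1)} .
\end{equation}

\emph{Simulation from noisy parities.}
Given the dimension $t$, choose $\ell$ with $4t\le\ell<8t$, and draw one uniform matrix $A\in\mathbb F_2^{t\times\ell}$. Transform each input sample $(g,b)$ as follows. Draw a uniformly random subset $I\subseteq[\ell]$. If the columns $A_I$ span $\mathbb F_2^t$, choose $\bar u$ uniformly among the solutions of $A\bar u=g$ supported on $I$. Otherwise put $\bar u=0$. Set $u_i=(-1)^{\bar u_i}$, draw $(y_0,s_0)$ uniformly, and put
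\[
y_i=y_{i-1}u_i,\qquad s_\ell=s_0(-1)^b .
\]
Give $v_0$ and $v_\ell$ the states $(y_0,s_0)$ and $(y_\ell,s_\ell)$. Give each leaf below $v_i$ the first coordinate $y_i$, and generate the second coordinates of these leaves as under $P_a^0$. This does not require $a$.

By a union bound over the nonzero linear forms on $\mathbb F_2^t$, the columns $A_I$ fail to span with probability at most
\begin{equation}\label{eq:rank}
2^t\,\E\,2^{-|I|}=2^t(3/4)^\ell\le2^{-\ell/8}.
\end{equation}
When they span, $\bar u$ is uniform among vectors supported on $I$, because $g$ is uniform. A uniform vector on a uniformly random support has independent $\mathrm{Bernoulli}(1/4)$ coordinates, which correspond to signs of mean $1/2$. For noisy parity inputs we also have $b=\langle a,\bar u\rangle+e$ with $a=A^\top\sigma$. Thus, given $A$ and $\sigma$, the transformed samples can be coupled with independent samples from $P_a^0$ so that they agree whenever $A_I$ spans.

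\emph{The distinguisher.}
Suppose that a learner as in the theorem exists. Run it on transformed samples to obtain an evaluator $\widehat P$, stopping the learner or the evaluator if it exceeds its time bound. Transform one further sample into $x$, and let $x'$ be $x$ with $s_\ell$ negated. Accept if $\widehat P(x)>\widehat P(x')$. Use a fair coin in case of a tie or a failure.

If the input samples are uniform, then $x$ and $x'$ are exchangeable given $\widehat P$. The acceptance probability is exactly $1/2$.

Suppose that the input samples are noisy parities. The learner uses polynomially many of them. By \eqref{eq:leak} and \eqref{eq:rank}, at a cost of $o(1)$ in probability we may assume that it receives samples from $P_a$ and that $x\sim P_a^0$. With probability at least $9/10$, it then returns $\widehat P$ with $\|\widehat P-P_a^0\|_1\le1/10+o(1)$.

The leaves determine $u_1,\dots,u_\ell$ and $s_0$. So $P_a^0$ divides the mass of each pair $\{x,x'\}$ in the ratio $3:1$, and comparing the true probabilities would accept with probability $3/4$. If $\widehat P$ does not order a pair strictly correctly, the loss on that pair is at most
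\[
|P_a^0(x)-P_a^0(x')|\le|P_a^0(x)-\widehat P(x)|+|P_a^0(x')-\widehat P(x')| .
\]
Summing over the pairs, the test accepts with probability at least
\[
\tfrac9{10}\big(\tfrac34-\tfrac1{10}\big)-o(1)=0.585-o(1).
\]
It runs in time polynomial in $n=\Theta(t^2)$, which contradicts Assumption~\ref{asp:lpn}. \qed

\subsection{Auxiliary Lemmas}\label{sec:aux}

The first lemma states two familiar Markov properties \citep{Lauritzen96}. Neither requires positive factors.

\begin{lemma}\label{lem:markov}
Assume \eqref{eq:factor}, and let $\pi_H(z)>0$. Given $Z_H=z$:
\begin{enumerate}
\item the pairs $(Z_R,X_R)$, for the components $R$ of $G-H$, are independent, and each has the same law as it has given only $Z_{\partial R}=z_{\partial R}$;
\item $Z_{V\setminus H}$ follows a Bayesian network in which each vertex has at most $w-1$ parents.
\end{enumerate}
\end{lemma}

\begin{proof}
A bag that meets a component $R$ is contained in $R\cup\partial R$. Grouping the factors in \eqref{eq:factor} by component proves the first claim. For the second, the conditional law factorizes over cliques of the chordal graph $G-H$, and these have size at most $w$. Such a graph has a vertex $v$ whose neighbours form a clique. The law of $Z_v$ given all other variables depends only on these at most $w-1$ neighbours. Summing out $Z_v$ leaves a factor on their clique, so we can repeat the argument on the remaining graph.
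\end{proof}

The second is the usual separator construction for bounded treewidth.

\begin{lemma}\label{lem:separator}
Let $R\subseteq V$ be nonempty with $|\partial R|\le4w$. There is a nonempty $S\subseteq R$ with $|S|\le2w$ such that every component $R'$ of $G[R\setminus S]$ satisfies $|R'|\le|R|/2$ and $|\partial R'|\le4w$.
\end{lemma}

\begin{proof}
For every $Y\subseteq V$, there is a bag whose removal leaves at most $|Y|/2$ vertices of $Y$ in each component \citep{RS86}. Take such bags $U_1$ for $Y=R$ and $U_2$ for $Y=\partial R$, and put $S=(U_1\cup U_2)\cap R$. If this set is empty, replace it by any single vertex of $R$.

A component $R'$ is connected in $G-U_1$, so $|R'|\le|R|/2$. It also lies in one component $L$ of $G-U_2$. Its neighbours lie in $S\cup\partial R$, and those outside $U_2$ lie in $L$. Hence $\partial R'\subseteq S\cup U_2\cup(\partial R\cap L)$. Finally, $|S\cup U_2|\le2w$ and $|\partial R\cap L|\le2w$.
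\end{proof}

The third describes how hypotheses are stored. Let $\mathcal F_0$ be the class of positive product laws on subsets of the coordinates. Let $\mathcal F_d$ consist of products, over disjoint sets of coordinates, of mixtures of at most $k^{2w}$ members of $\mathcal F_{d-1}$. We store such a law as a formula, with a probability vector for each mixture and for each single-coordinate factor.

\begin{lemma}\label{lem:formula}
A member of $\mathcal F_d$ has a formula with at most $L_d=(d+1)nk^{2wd}$ probability vectors. The class is closed under products, marginalization, and conditioning on the values of some coordinates. These operations, as well as evaluation and sampling, take time polynomial in the length of the description. Every member can be rounded, within $\theta^2$ in $\ell_1$, to a member whose entries are positive and have $O(\log(L_dk^{2w}/\theta))$ bits.
\end{lemma}

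\begin{proof}
A coordinate belongs to one factor of each product and to at most $k^{2w}$ components of each mixture. It therefore lies in the scope of at most $\sum_{j\le d}k^{2wj}$ probability vectors, which gives the size bound. Marginalization and conditioning act separately on the factors of a product. On a mixture they act on each component, and conditioning updates the weights by Bayes' rule. Evaluation and sampling follow the same recursion. For the last claim, round each probability vector to a positive dyadic one within $\theta^2/L_d$ in $\ell_1$. Changing one vector changes the law by at most this amount.
\end{proof}

\end{document}
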